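# Effective dimension bounds for conjugate gradient preconditioners built by Gram–Schmidt and least squares methods

Claude

*Autonomous unpublished manuscript*

An approximate inverse Cholesky factor of a symmetric positive definite matrix $A$ of order $n$ can be computed column by column from sparse least squares problems. If every residual has norm at most $\eta\lambda_{\min}(A)$, a theorem of Straubhaar places the spectrum of the preconditioned matrix within $(n-1)\eta$ of 1. Under the same hypothesis we obtain the bound $2\delta+\delta^2$, where $\delta\leqslant3\eta\sqrt N$ and $N\leqslant n-1$ is an explicit effective dimension. If the graph of $A$ has polynomial growth of degree $d$ and $\eta\leqslant1$, then $N=O\big((\kappa+\sqrt\kappa\log(1/\eta))^d\big)$, where $\kappa$ is the condition number of $A$. This holds for every $n$, every ordering and every sparsity pattern of the factor. In the range where the resulting bound is small, examples show that its joint dependence on $n$, $\kappa$ and $\eta$ is optimal. For general matrices we determine the exact asymptotic worst-case condition number when $\eta\sqrt n$ has a positive limit, and show that the greedy construction of the factor attains it on dense examples.

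*Keywords:* Conjugate gradient method; Sparse approximate inverse; Gram–Schmidt orthogonalization; Least squares; Condition number; Exponential decay

*AMS Subject Classifications:* 65F08; 65F10; 65F35; 65F50

## 1. Introduction

Consider a linear system

$$Ax=b,\tag{1}$$

whose matrix $A=(a_{ij})$ is real, symmetric positive definite (SPD) and of order $n\geqslant2$. We write $\lambda$ for the smallest eigenvalue of $A$ and $\kappa=\kappa(A)$ for its spectral condition number. The Euclidean inner product and norm are $(\cdot|\cdot)$ and $\|\cdot\|$, and $\|x\|_A^2=(x|Ax)$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator norms and $\|\cdot\|_F$ is the Frobenius norm. Exact arithmetic is assumed throughout.

The speed of the conjugate gradient (CG) algorithm is controlled by a classical estimate.

**THEOREM 1.1** [1] *The CG iterates $x_j$ for* (1) *satisfy*

$$\|x_j-A^{-1}b\|_A\leqslant2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j\|x_0-A^{-1}b\|_A.$$

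One therefore looks for a sparse matrix $T$ for which $S=TAT^\top$ is well conditioned, and runs CG on $S$. Factorized approximate inverses take $T=D^{-1/2}Z^\top$, where $Z=(z_1,\dots,z_n)$ is unit upper triangular and $D=\operatorname{diag}(\|z_k\|_A^2)$. The matrix

$$S=(s_{ik})=D^{-1/2}Z^\top AZD^{-1/2}\tag{2}$$

then has unit diagonal. Kolotilina and Yeremin [2] compute the factor on a prescribed pattern. Benzi, Meyer and Tůma [3] obtain it by dropping entries in the conjugate Gram–Schmidt process; an adaptive dropping rule is studied in [4].

Straubhaar [5] computes each column $z_k$ from an independent least squares problem, recalled in section 2. Its pattern is enlarged greedily, as in Grote and Huckle [6], until the residual norm $m_k$ is at most a tolerance $\varepsilon$. His main result describes what this stopping test guarantees.

**THEOREM 1.2** [5, Theorem 5.1 and Corollary 5.2] *Suppose that $\varepsilon>0$ and*

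$$m_k\leqslant\varepsilon,\qquad k=2,\dots,n,\tag{3}$$

*and put $\eta=\varepsilon/\lambda$. Then $|s_{ik}|\leqslant\eta$ for $i\neq k$, and*

$$\|S-I\|_2\leqslant\|S-I\|_F\leqslant\sqrt{n(n-1)}\,\eta,\qquad\|S-I\|_1\leqslant(n-1)\eta.$$

*If $(n-1)\eta<1$, then $\kappa(S)\leqslant(1+(n-1)\eta)/(1-(n-1)\eta)$.*

This requires a tolerance of order $\lambda/n$, even for a well-conditioned band matrix.

Three other lines of work are close to this question.

- For an unfactored approximate inverse $M$ with column residuals at most $\varepsilon$, Grote and Huckle [6] prove $\|AM-I\|_2\leqslant\sqrt n\,\varepsilon$. They also prove $\|AM-I\|_1\leqslant\sqrt p\,\varepsilon$ when each residual has at most $p$ non-zero entries.
- Kaporin [7] bounds $\kappa(S)$ through the trace and determinant of $S$; see [8] for a recent treatment. As Theorem 4.4 shows, his argument relaxes the required tolerance to order $\lambda/\sqrt n$. A determinant accumulates the errors of all columns, so a dependence on $n$ remains.
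- The *exact* inverse of a well-conditioned sparse matrix, and its inverse factors, decay exponentially under suitable assumptions [9–11]. This shows that good sparse approximations exist. It does not by itself tell us whether a factor satisfying (3) on an arbitrary pattern is one of them.

Our main result, Theorem 4.1, replaces $n-1$ by the square root of an effective dimension. Its proof uses the normal equations of the least squares problems, which play no role in the proof of Theorem 1.2. They force each residual to be localized, whatever the pattern.

Suppose that balls of radius $t$ in the graph of $A$ have $O(t^d)$ vertices, as for band matrices and regular $d$-dimensional meshes. For $\eta\leqslant1$ we obtain

$$\kappa(S)-1=O\Big(\eta\,\min\big\{n,\ (\kappa+\sqrt\kappa\log(1/\eta))^d\big\}^{1/2}\Big)$$

whenever the expression on the right is sufficiently small. In particular, a tolerance of order $\lambda\min\{n,\kappa^d\}^{-1/2}$ keeps $\kappa(S)$ bounded.

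Section 2 recalls the construction of $Z$, and section 3 proves the localization of the residuals. The upper bounds are in section 4. Section 5 gives three families of examples. They show that the estimate above has the optimal order, that bounded degree cannot replace the growth assumption, and that the greedy construction asymptotically attains the determinant bound for general matrices.

## 2. Conjugate Gram–Schmidt process and least squares approximation

Let $A_{k-1}$ be the leading principal submatrix of $A$ of order $k-1$, and let $\tilde a_k$ consist of the first $k-1$ entries of column $k$. Vectors of $\mathbb R^{k-1}$ are regarded as vectors of $\mathbb R^n$ by appending zeros. We write $v(j)$ for the $j$th component of $v$.

Orthogonalizing $e_1,\dots,e_n$ for the inner product $(x|Ay)$ gives

$$z_1^*=e_1,\qquad z_k^*=e_k+y_k,\qquad y_k=-A_{k-1}^{-1}\tilde a_k.$$

With $Z_*=(z_1^*,\dots,z_n^*)$ we have $Z_*^\top AZ_*=P=\operatorname{diag}(p_1,\dots,p_n)$. The pivots satisfy $\lambda\leqslant p_k\leqslant a_{kk}$.

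### 2.1 *The least squares factor*

Choose any sets $\mathcal J_k\subset\{1,\dots,k-1\}$. Let $\tilde z_k$ minimize $\|A_{k-1}u+\tilde a_k\|$ over the vectors $u$ supported in $\mathcal J_k$. Put

$$z_k=e_k+\tilde z_k,\qquad r_k=A_{k-1}\tilde z_k+\tilde a_k,\qquad m_k=\|r_k\|,\qquad f_k=\tilde z_k-y_k=A_{k-1}^{-1}r_k,$$

with $z_1=e_1$ and $f_1=r_1=0$. We call $Z=(z_1,\dots,z_n)$ a *least squares factor*. The minimizer is characterized by the normal equations

$$(A_{k-1}r_k)(j)=0,\qquad j\in\mathcal J_k.\tag{4}$$

They imply

$$(r_k|\tilde a_k)=m_k^2,\qquad m_k^2+\|A_{k-1}\tilde z_k\|^2=\|\tilde a_k\|^2.\tag{5}$$

Since $z_k=z_k^*+f_k$ and $z_k^*$ is $A$-orthogonal to $\mathbb R^{k-1}$,

$$\|z_k\|_A^2=p_k+\|f_k\|_A^2,\qquad\|f_k\|_A^2=(f_k|r_k)\leqslant m_k^2/\lambda.\tag{6}$$

Finally, the first $k-1$ entries of $Az_k$ form $r_k$, so

$$s_{ik}=\frac{(z_i|r_k)}{\|z_i\|_A\|z_k\|_A},\qquad i<k.\tag{7}$$

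### 2.2 *Choosing the pattern*

The upper bounds below hold for all sets $\mathcal J_k$ for which (3) is true. Two of the examples use the greedy rule called *optimal filling* in [5]. We take it with one new index per step and no cap on the number of indices.

The rule starts from $\mathcal J_k=\emptyset$. While the current residual $r$ has norm greater than $\varepsilon$, it adds an index maximizing the weight

$$\omega_j=\frac{(r|A_{k-1}e_j)^2}{\|A_{k-1}e_j\|^2}$$

and solves the new least squares problem. (The search in [5] runs over a candidate set that contains every index of positive weight.) Each step lowers $\|r\|^2$ by at least $\max_j\omega_j$, and (3) holds on exit.

## 3. Decay of the residuals

The graph of $A$ joins $i\neq j$ when $a_{ij}\neq0$. Let $\operatorname{dist}$ be its distance. With $t_+=\max\{t,0\}$, define

$$\eta=\frac\varepsilon\lambda,\qquad\mu=\frac{\varepsilon}{\sqrt{\lambda\min_kp_k}}\leqslant\eta,\qquad\rho=1+\Big\lceil\sqrt\kappa\,\big(\log(\kappa/\eta)\big)_+\Big\rceil.$$

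The *effective dimension* is

$$N=\max_i\sum_{k\neq i}\exp\left(-\frac{(\operatorname{dist}(i,k)-\rho)_+}{\kappa}\right)\leqslant n-1.\tag{8}$$

In the proofs we take $\operatorname{dist}$ to be finite. For a disconnected graph, use the metric $\min\{\operatorname{dist},M_0\}$ with an integer $M_0\geqslant n$, and let $M_0\to\infty$ in the final estimates.

The first lemma is a form of the conjugation argument of Combes and Thomas [12].

**LEMMA 3.1** *Let $B$ be symmetric with spectrum in $[1,\kappa]$. Let $\Phi=\operatorname{diag}(\varphi_i)$ have integer entries, with $|\varphi_i-\varphi_j|\leqslant1$ whenever $b_{ij}\neq0$. Put $B(t)=e^{t\Phi}Be^{-t\Phi}$. For $0\leqslant t\leqslant1$ and real $x$,*

$$(x|B(t)x)\geqslant\big(1-0.3(\kappa-1)t^2\big)\|x\|^2,\qquad\|B(t)-B(-t)\|_2\leqslant(\kappa-1)\sinh t.$$

*Proof* Let $C$ retain the entries of $B$ with $\varphi_i=\varphi_j+1$. For every complex $t$,

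$$B(t)=B+(\cosh t-1)(C+C^\top)+\sinh t\,(C-C^\top).\tag{9}$$

For imaginary $t$, the matrix $B(t)$ is unitarily similar to $B$. Any two such matrices therefore differ by at most $\kappa-1$ in norm. Comparing $t=0$ with $t=\mathrm i\pi$, and $t=\mathrm i\pi/2$ with $t=-\mathrm i\pi/2$, gives $\|C\pm C^\top\|_2\leqslant(\kappa-1)/2$. Both claims now follow from (9), because $C-C^\top$ is skew-symmetric and $\cosh t-1\leqslant0.6t^2$ on $[0,1]$. ■

Define the weights

$$w_{ik}=\exp\left(\frac{(\operatorname{dist}(i,k)-\rho)_+}{2\kappa}\right),\qquad W_k=\operatorname{diag}(w_{1k},\dots,w_{nk}).$$

The next lemma is the key step: inserting these growing weights in (3) costs only a factor 2. We test the normal equations against a weighted copy of the solution, as in Caccioppoli's inequality for elliptic equations.

**LEMMA 3.2** *Suppose that $\lambda=1$ and that $Z$ is a least squares factor satisfying* (3). *Then, for every $k$,*

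$$\|W_kr_k\|\leqslant2\eta,\qquad\|W_kf_k\|\leqslant2\eta,\qquad\|W_kz_k\|\leqslant(1+3\eta)\|z_k\|.$$

*Proof* The case $k=1$ is trivial. Fix $k\geqslant2$, drop the subscript $k$, and work in $\mathbb R^{k-1}$ with $B=A_{k-1}$. Put $\alpha=1/(2\kappa)$ and $\beta=\kappa^{-1/2}$, so that $\alpha\leqslant\beta\leqslant1$. The vector $\tilde a$ is supported at distance 1 from $k$, and

$$\|\tilde a\|\leqslant\big\|A-\tfrac{\kappa+1}2I\big\|_2\leqslant\kappa/2.$$

We first estimate the exact solution. Let $V=\operatorname{diag}\big(e^{\beta(\operatorname{dist}(i,k)-1)}\big)$. Then $(VBV^{-1})Vy=-\tilde a$, and Lemma 3.1 gives $0.7\|Vy\|\leqslant\kappa/2$. Let $\chi$ be the coordinate projection on the indices with $\operatorname{dist}(i,k)\geqslant\rho$. On these indices $W\leqslant e^{-\beta(\rho-1)}V$. By the definition of $\rho$,

$$\|\chi Wy\|\leqslant\tfrac34\kappa e^{-\beta(\rho-1)}\leqslant\tfrac34\eta.\tag{10}$$

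Next apply Lemma 3.1 with $\varphi_i=(\operatorname{dist}(i,k)-\rho)_+$ and $t=\alpha$. We have $(WBW^{-1})Wf=Wr$ and $0.3(\kappa-1)\alpha^2\leqslant0.3/16<0.02$. Hence

$$0.98\,\|Wf\|\leqslant\|Wr\|.\tag{11}$$

The matrix $\Omega=WBW^{-1}-W^{-1}BW$ satisfies

$$\|\Omega\|_2\leqslant(\kappa-1)\sinh\alpha\leqslant(\kappa-1)\frac\alpha{1-\alpha}\leqslant\frac12.$$

Moreover $\Omega=\Omega\chi$. Indeed, if $\operatorname{dist}(j,k)\leqslant\rho-1$, then $j$ and all its neighbours have weight 1, so column $j$ of $\Omega$ vanishes.

The vector $W^2\tilde z$ is supported in $\mathcal J_k$, so (4) gives $(r|BW^2\tilde z)=0$. Using $B\tilde z=r-\tilde a$, the identity $W^2\tilde a=\tilde a$ and (5), we find

$$\|Wr\|^2-\|r\|^2=(r|W^2B\tilde z)=\big(r\,\big|\,(W^2B-BW^2)\tilde z\big)=\big(Wr\,\big|\,\Omega\chi W(f+y)\big).$$

By (3), (10) and (11), the number $X=\|Wr\|/\eta$ therefore satisfies

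$$X^2\leqslant1+\frac X2\left(\frac X{0.98}+\frac34\right).$$

This forces $X\leqslant1.9$, and (11) then gives $\|Wf\|\leqslant2\eta$. Finally,

$$\|W_kz_k\|\leqslant\|z_k\|+\|\chi W(f+y)\|\leqslant\|z_k\|+3\eta,$$

and $\|z_k\|\geqslant1$. ■

## 4. Theoretical results

**THEOREM 4.1** *Let $A$ be SPD and let $Z$ be a least squares factor, on arbitrary sets $\mathcal J_k$, that satisfies* (3). *Put*

$$\delta=3\mu\sqrt N\leqslant\frac{3\varepsilon\sqrt N}{\lambda}.$$

*Then the spectrum of $S$ lies in $[(1-\delta)_+^2,\ (1+\delta)^2]$. In particular,*

$$\|S-I\|_2\leqslant2\delta+\delta^2.$$

*Moreover, for $i\neq k$,*

$$|s_{ik}|\leqslant2(1+3\eta)\,\mu\,\exp\left(-\frac{(\operatorname{dist}(i,k)-2\rho)_+}{2\kappa}\right).\tag{12}$$

*Proof* Dividing $A$ and $\varepsilon$ by $\lambda$ changes none of $Z,S,\eta,\mu,N$, so assume $\lambda=1$. If $A$ is diagonal, then $S=I$. Otherwise $N\geqslant1$.

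Let $F$ and $R$ be the strictly upper triangular matrices with columns $f_k$ and $r_k$. Write $|F|$ and $|R|$ for their entrywise absolute values. By (8), $\sum_{k\neq i}w_{ik}^{-2}\leqslant N$ for every $i$. The Cauchy–Schwarz inequality and Lemma 3.2 give, for any $v$,

$$\sum_i\Big(\sum_k|f_k(i)|\,|v(k)|\Big)^2\leqslant N\sum_kv(k)^2\|W_kf_k\|^2\leqslant4\eta^2N\|v\|^2.$$

The same calculation applies to $R$. Thus $|F|$ and $|R|$ have spectral norm at most $2\eta\sqrt N$.

For $i\leqslant k$ the vector $f_i$ belongs to $\mathbb R^{k-1}$, so $(F^\top AF)_{ik}=(f_i|r_k)$. By symmetry,

$$|F^\top AF|\leqslant|F|^\top|R|+|R|^\top|F|$$

entrywise. Hence $\|F^\top AF\|_2\leqslant8\eta^2N$.

The matrix $Q=A^{1/2}Z_*P^{-1/2}$ is orthogonal. Put $G=A^{1/2}FP^{-1/2}$, $\Gamma=(PD^{-1})^{1/2}$ and $t=\mu\sqrt N\geqslant\mu$. Since $Z=Z_*+F$,

$$S=\Gamma(Q+G)^\top(Q+G)\Gamma,\qquad\|G\|_2\leqslant\sqrt8\,t.$$

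By (6), the diagonal entries of $\Gamma$ lie in $[(1+\mu^2)^{-1/2},1]$. The singular values of $(Q+G)\Gamma$ are therefore at most $1+3t$. If $t\leqslant1/3$, they are at least

$$\frac{1-\sqrt8\,t}{\sqrt{1+t^2}}\geqslant1-\sqrt8\,t-\frac{t^2}2\geqslant1-3t.$$

This proves the spectral inclusion.

For (12), take $i<k$. The triangle inequality gives, for all $j$,

$$w_{ji}w_{jk}\geqslant\exp\left(\frac{(\operatorname{dist}(i,k)-2\rho)_+}{2\kappa}\right).$$

Also $|(z_i|r_k)|\leqslant\|W_iz_i\|\,\|W_kr_k\|\max_j(w_{ji}w_{jk})^{-1}$. Insert this in (7), and use Lemma 3.2 together with $\|z_i\|_A\geqslant\|z_i\|$ and $\|z_k\|_A\geqslant\sqrt{p_k}$. ■

**COROLLARY 4.2** *In the setting of Theorem 4.1, if $\delta<1$, then*

$$\kappa(S)\leqslant\left(\frac{1+\delta}{1-\delta}\right)^2,$$

*and the preconditioned CG iterates satisfy $\|x_j-A^{-1}b\|_A\leqslant2\delta^j\|x_0-A^{-1}b\|_A$.*

*Proof* The first bound follows from the spectral inclusion. For the second, apply Theorem 1.1 to $S$ and note that $\|T^\top x\|_A=\|x\|_S$. ■

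Let $d\geqslant1$ be an integer. We say that the graph of $A$ has *growth $(c_0,d)$* if every ball of real radius $t\geqslant1$ contains at most $c_0t^d$ vertices.

**COROLLARY 4.3** *In the setting of Theorem 4.1, suppose that the graph of $A$ has growth $(c_0,d)$ and that $\eta\leqslant1$. Put*

$$\nu=\min\Big\{n-1,\ c_0(d+3)^d\big(\kappa+\sqrt\kappa\log(1/\eta)\big)^d\Big\}.$$

*Then*

$$N\leqslant\nu,\qquad\delta\leqslant3\mu\sqrt\nu,\qquad\|S-I\|_1\leqslant2^{d+3}\mu\nu.$$

*In particular, there is $c_1>0$, depending only on $c_0$ and $d$, such that*

$$\varepsilon\leqslant\frac{c_1\lambda}{\sqrt{\min\{n,\kappa^d\}}}\quad\Longrightarrow\quad\kappa(S)\leqslant4.\tag{13}$$

*Proof* We have

$$e^{-(t-\rho)_+/\kappa}=\int_0^\infty e^{-u}\,\mathbf 1_{\{t\leqslant\rho+\kappa u\}}\,du.$$

Sum over the vertices, and use Minkowski's inequality with $(d!)^{1/d}\leqslant d$. This gives

$$N\leqslant c_0\int_0^\infty e^{-u}(\rho+\kappa u)^d\,du\leqslant c_0(\rho+d\kappa)^d.$$

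Since $\log\kappa\leqslant\sqrt\kappa$, we have $\rho\leqslant3\kappa+\sqrt\kappa\log(1/\eta)$. Hence $N\leqslant\nu$.

The same calculation with $2\rho$ and $2\kappa$ shows that the exponentials in (12), summed over $i\neq k$, total at most $2^d\nu$. Their prefactor is at most $8\mu$, which proves the bound on $\|S-I\|_1$.

For (13), take $c_1\leqslant1$. We may increase $\varepsilon$ until its hypothesis is an equality, since (3) remains true. If $n\leqslant\kappa^d$, then $\delta\leqslant3c_1$. Otherwise $\eta=c_1\kappa^{-d/2}$, and

$$\delta\leqslant3c_1\sqrt{c_0}\,\Big((d+3)\big(1+d/2+\log(1/c_1)\big)\Big)^{d/2}.$$

In both cases $\delta\leqslant1/3$ when $c_1$ is small enough, and Corollary 4.2 applies. ■

The next estimate ignores the graph and needs no smallness assumption. Its bound on $\kappa(S)$ is Kaporin's trace and determinant inequality [7] combined with (6). We include the short proof because section 5.3 shows that optimal filling attains this bound asymptotically. Put

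$$\Psi(\tau)=\Big(e^{\tau^2/2}+\sqrt{e^{\tau^2}-1}\Big)^2.$$

**THEOREM 4.4** *Assume* (3), *and let $\tau=\mu\sqrt{n-1}$. Then*

$$\|S-I\|_F\leqslant\sqrt2\,\tau+\tau^2,\qquad\kappa(S)\leqslant\Psi(\tau).$$

*Proof* The trace of $S$ is $n$. By (6),

$$\det S=\prod_k\frac{p_k}{\|z_k\|_A^2}\geqslant(1+\mu^2)^{-(n-1)}\geqslant e^{-\tau^2}.$$

Replace the two extreme eigenvalues of $S$ by their mean and apply the arithmetic–geometric mean inequality. This gives

$$\frac{(\kappa(S)+1)^2}{4\kappa(S)}\det S\leqslant1,$$

and hence $\kappa(S)\leqslant\Psi(\tau)$.

Write the eigenvalues of $S$ as $1+\xi_j$, and let

$$\psi(x)=x-\log(1+x)=x^2\int_0^1\frac{u\,du}{1+ux}.$$

The function $\psi(x)/x^2$ decreases on $(-1,\infty)$, and $\xi_j\leqslant\|S-I\|_F$. Therefore

$$\psi(\|S-I\|_F)\leqslant\sum_j\psi(\xi_j)=-\log\det S\leqslant\tau^2.$$

On the other hand, $\psi(\sqrt2\tau+\tau^2)\geqslant\tau^2$ because $1+\sqrt2\tau+\tau^2\leqslant e^{\sqrt2\tau}$. Since $\psi$ increases on $[0,\infty)$, the Frobenius bound follows. ■

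*Remark 1* Diagonal scaling does not change the graph of $A$. All these results thus apply to the coupled preconditioner of [5, section 6], with $\lambda$, $\kappa$ and the pivots taken from the scaled matrix.

## 5. Extremal examples

In this section $c$ and $C$ are positive constants depending only on $d$. Let $\mathcal A(n,\bar\kappa,d)$ be the class of SPD matrices of order $n$ with

$$\tfrac12\leqslant\lambda\leqslant1,\qquad\kappa\leqslant\bar\kappa,\qquad\text{growth }(5^{d+1},d).$$

In this class $\varepsilon\leqslant\eta\leqslant2\varepsilon$. The first two examples make many residuals concentrate on the first coordinate. This is visible in the first row of $S$, since (7) gives

$$s_{1k}=\frac{r_k(1)}{\sqrt{a_{11}}\,\|z_k\|_A}.\tag{14}$$

### 5.1 *First example: a grid*

**THEOREM 5.1** *Let $n,\bar\kappa\geqslant C$ and $\ell=\log(1/\varepsilon)\geqslant\sqrt{\bar\kappa}$. There is $A\in\mathcal A(n,\bar\kappa,d)$ such that, after optimal filling with tolerance $\varepsilon$, the first row of $S$ has at least $c\min\{n,(\ell\sqrt{\bar\kappa})^d\}$ off-diagonal entries of modulus at least $\varepsilon/5$.*

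*Proof* Put

$$h=\frac{\bar\kappa}{11d},\qquad M=\left\lfloor\min\Big\{(n/3)^{1/d},\ \frac{\ell\sqrt h}{12d}\Big\}\right\rfloor,\qquad g=(2M^2)^{-d}e^{-dM\sqrt{2/h}}.$$

For large $C$ we have $h,M\geqslant1$. Also $4dM\sqrt{2/h}\leqslant\ell/2$ and $M,\bar\kappa\leqslant\ell^2$. The logarithm of $1024\bar\kappa\sqrt{3M^d}/g^4$ is thus at most $\ell/2+O_d(\log\ell)$. Taking $C$ large, we obtain

$$\xi:=\frac{4\varepsilon}g<\frac{g^3}{256\,\bar\kappa\sqrt{3M^d}}.\tag{15}$$

*A lower bound for an inverse.* Let $\mathcal L$ be the graph Laplacian of the grid $\{1,\dots,M\}^d$, and let $H=I+h\mathcal L$. We claim that all entries of $H^{-1}$ are at least $g$.

Let $\mathcal L_1$ be the Laplacian of the path with $M$ vertices, and put $G=(I+\frac h2\mathcal L_1)^{-1}$. Define $\gamma>0$ by $2\cosh\gamma-2=2/h$, so that $\gamma\leqslant\sqrt{2/h}$. Column $j$ of $G$ is proportional to $\cosh(\gamma(i-\frac12))$ for $i\leqslant j$, and to $\cosh(\gamma(M+\frac12-i))$ for $i\geqslant j$. Adjacent entries therefore have ratio at most $e^\gamma$. Each column sums to 1, so $G_{ij}\geqslant e^{-\gamma M}/M$.

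The matrices $K_t=e^{-th\mathcal L_1}$ have non-negative entries. Their diagonal entries are at least $1/M$, by the contribution of the constant eigenvector. The semigroup property gives $K_{t'}\leqslant MK_t$ entrywise for $t'\leqslant t$. Now $G=\int_0^\infty2e^{-2t}K_t\,dt$. Multiply $d$ such integrals, and bound each factor using the sum of the $d$ integration variables. For grid points $x,x'$ this gives

$$\prod_{j=1}^dG_{x_jx'_j}\leqslant(2M)^d\int_0^\infty\frac{t^{d-1}e^{-2t}}{(d-1)!}\prod_{j=1}^d(K_t)_{x_jx'_j}\,dt\leqslant(2M)^d(H^{-1})_{xx'}.$$

The last step uses $t^{d-1}/(d-1)!\leqslant e^t$ and $H^{-1}=\int_0^\infty e^{-t}K_t^{\otimes d}\,dt$. The claim follows.

*The matrix.* Fix a grid point $o$ and set

$$A=\begin{pmatrix}1&-\xi e_o^\top&0\\-\xi e_o&H&-\Sigma\\0&-\Sigma&I\end{pmatrix},\qquad\Sigma=\operatorname{diag}(\sigma_x),\quad\frac g8\leqslant\sigma_x\leqslant\frac14.$$

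The last block has one index for each grid point $x$, called the *source* of $x$. The off-diagonal blocks together have norm at most $1/2$. The spectrum therefore lies in $[\frac12,\frac32+4dh]\subset[\frac12,\frac{\bar\kappa}2]$, and $\lambda\leqslant a_{11}=1$. Balls of radius $t$ have at most $3(2t+1)^d$ vertices. After appending an identity block to reach order $n$, we have $A\in\mathcal A(n,\bar\kappa,d)$.

The numbers $\sigma_x$ are chosen successively. Let $k$ be the source of $x$. The matrix $B=A_{k-1}$ involves only the earlier choices. A Neumann series with non-negative terms shows that $B^{-1}\geqslant\operatorname{diag}(1,H^{-1},I)$ entrywise, and $\|B^{-1}\|_2\leqslant2$. We may thus take

$$\sigma_x=\frac g{4(B^{-1})_{ox}}\in\Big[\frac g8,\frac14\Big].$$

The exact solution $y=y_k=\sigma_xB^{-1}e_x$ has $y(o)=g/4$, and so $y(1)=\xi y(o)=\varepsilon$. Its grid components are at least $g^2/8$. Its component at an earlier source, belonging to $x'$, equals $\sigma_{x'}y(x')$. Hence

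$$y(1)=\varepsilon,\qquad y(j)\geqslant g^3/64\quad(2\leqslant j<k).$$

*The greedy steps.* Suppose that the current pattern of column $k$ is a proper subset of $\{2,\dots,k-1\}$. Then the current error $f=\tilde z-y$ has norm at least $g^3/64$. Consequently

$$\|r\|\geqslant g^3/128>\varepsilon,\qquad\|Br\|\geqslant g^3/256.$$

The algorithm continues. Since $k-1\leqslant3M^d$ and $\|B\|_2\leqslant\bar\kappa$, inequality (15) shows that some weight exceeds $\xi^2$.

By (5), $\|r\|\leqslant1/4$ and $\|\tilde z\|\leqslant1/2$. Since $r(1)=-\xi\tilde z(o)$,

$$|(Br)(1)|=|r(1)-\xi r(o)|\leqslant\xi.$$

As $\|Be_1\|\geqslant1$, we get $\omega_1\leqslant\xi^2$. Index 1 is not selected, and the pattern eventually becomes $\{2,\dots,k-1\}$.

At that point (4) makes $r$ a multiple of $v=B^{-1}e_1$. Also $(v|r)=f(1)=-\varepsilon$, so $r=-\varepsilon v/\|v\|^2$. Since $1\leqslant v(1)\leqslant\|v\|\leqslant2$, we have $\|r\|\leqslant\varepsilon$ and $|r(1)|\geqslant\varepsilon/4$. The algorithm stops.

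By (6), $\|z_k\|_A^2\leqslant1+2\varepsilon^2\leqslant9/8$. Formula (14) gives $|s_{1k}|\geqslant\varepsilon/5$ for each of the $M^d$ sources. ■

### 5.2 *Second example: trees*

The exact columns decay over distances of order $\sqrt\kappa$, as in (10). The next construction shows that a least squares residual can be carried over a distance of order $\kappa$.

**THEOREM 5.2** *Let $\mathcal T$ be a finite rooted tree with at least two vertices and with degrees at most $\Delta$. Let $h\geqslant3$ and $0<\varepsilon\leqslant1/4$. There are an SPD matrix $A$ of order $5|\mathcal T|-4$, with spectrum in $[\frac12,2h]$ and $\lambda\leqslant1$, and sets $\mathcal J_k$ satisfying* (3), *with the following properties.*

(i) *Each index is attached to a vertex of $\mathcal T$, with at most five indices per vertex. Indices adjacent in the graph of $A$ are attached to vertices at distance at most 2.*

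(ii) *Each vertex at depth $l\geqslant1$ has an attached index $k$ such that*

$$s_{1k}\geqslant\frac\varepsilon{4\Delta^{1/4}}\exp\left(-\frac{3\sqrt\Delta\,(l+1)}h\right).$$

*Proof* Put $\theta=1/(4\Delta+2)$ and define $q\in(0,1)$ by

$$\theta\,(q+q^{-1}-2)=\frac1{h^2-1}.\tag{16}$$

Since $\log^2(1/q)\leqslant q+q^{-1}-2$,

$$1-q\leqslant\log(1/q)\leqslant3\sqrt\Delta/h.\tag{17}$$

*The matrix.* Let $o$ be the root. Take one coordinate $x$ for each vertex $x$, with $o$ numbered first. For $x\neq o$ take three further coordinates $x^+,x^-,x^0$. Define

$$v_o=t_oe_o+\sqrt{\theta(1-q)}\sum_{x'\text{ child of }o}(e_{x'^+}+e_{x'^-}),$$

$$v_x=t_xe_x+\sqrt\theta\,\Big(e_{x^+}-e_{x^-}+e_{x^0}+\sum_{x'\text{ child of }x}(e_{x'^+}+e_{x'^-})\Big),\qquad x\neq o.$$

The numbers $t_x>0$ are chosen to make these vectors of unit length. The value of $\theta$ ensures that $t_x^2\geqslant1/2$. The vectors are orthonormal, so $\Pi=\sum_xv_xv_x^\top$ is an orthogonal projection. Put

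$$H=\Pi+h(I-\Pi),\qquad u=h^{-2}+(1-h^{-2})\theta(1-q),\qquad\sigma=\varepsilon\sqrt u.$$

Then $u\leqslant1$, and (16) gives $u=(1-h^{-2})\theta(1-q)/q$.

Append one more index, the source of $x$, for each $x\neq o$. Order the sources so that descendants precede ancestors. Let $Y$ have the columns $\sigma e_{x^0}$ in this order, and set

$$A=\begin{pmatrix}I&Y\\0&I\end{pmatrix}^{\!\top}\begin{pmatrix}H&0\\0&I\end{pmatrix}\begin{pmatrix}I&Y\\0&I\end{pmatrix}=\begin{pmatrix}H&HY\\Y^\top H&I+Y^\top HY\end{pmatrix}.$$

Since $\|Y\|_2\leqslant1/4$, the spectrum lies in $[\frac12,2h]$. Every source has pivot 1, so $\lambda\leqslant1$. Attach $x,x^+,x^-,x^0$ and the source of $x$ to the vertex $x$. Property (i) follows from the supports of the vectors $v_x$.

*The patterns.* Give every column of the first block its full pattern, so that its residual is zero. Now let $k$ be the source of $x$, and let $o=x_0,x_1,\dots,x_l=x$ be the path from the root. Consider the coordinates

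$$i_j=x_j^-\quad(1\leqslant j\leqslant l),\qquad i_{l+1}=x^0.$$

Let $\mathcal J_k$ consist of all coordinates of the first block except these.

Let $g$ be supported on $i_1,\dots,i_{l+1}$, with $g(i_j)=g_j=q^{l+1-j}$. Then

$$(v_o|g)=\sqrt{\theta(1-q)}\,g_1,\qquad(v_{x_j}|g)=\sqrt\theta\,(g_{j+1}-g_j)\quad(1\leqslant j\leqslant l),$$

and $(v_{x'}|g)=0$ when $x'$ is off the path. It follows that

$$(\Pi g)(i_j)=\begin{cases}\theta\big((2-q)g_1-g_2\big),&j=1,\\\theta(2g_j-g_{j-1}-g_{j+1}),&2\leqslant j\leqslant l,\\\theta(1-q),&j=l+1.\end{cases}$$

By (16), the first two expressions equal $-g_j/(h^2-1)$. Since $H^{-2}=h^{-2}I+(1-h^{-2})\Pi$, the vector $H^{-2}g$ vanishes at $i_1,\dots,i_l$ and equals $u$ at $i_{l+1}$. Thus

$$\zeta=\frac\varepsilon{\sqrt u}H^{-2}g-\sigma e_{x^0}$$

is supported in $\mathcal J_k$.

On the first block, the residual $A_{k-1}\zeta+\tilde a_k$ equals

$$w=H(\zeta+\sigma e_{x^0})=\frac\varepsilon{\sqrt u}H^{-1}g=\frac\varepsilon{\sqrt u}\big(h^{-1}g+(1-h^{-1})\Pi g\big).$$

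At an earlier source, belonging to $x'$, it equals $\sigma w(x'^0)$. This is zero, because the ordering places $x'$ off the path. Since $Hw$ is a multiple of $g$, the normal equations (4) hold. Hence $\tilde z_k=\zeta$, $r_k=w$, and

$$m_k^2=\frac{\varepsilon^2}u\,(g|H^{-2}g)=\varepsilon^2.$$

*The first row.* The first component of the residual is

$$w(o)=\frac\varepsilon{\sqrt u}(1-h^{-1})\,t_o\sqrt{\theta(1-q)}\,q^l=\varepsilon t_o\sqrt{\frac{h-1}{h+1}}\;q^{l+1/2}\geqslant\frac\varepsilon2q^{l+1}.$$

We have $1-t_o^2\leqslant(1-q)/2$, so (17) gives $a_{11}=t_o^2+h(1-t_o^2)\leqslant3\sqrt\Delta$. By (6), $\|z_k\|_A^2\leqslant9/8$. Property (ii) now follows from (14) and (17). ■

**COROLLARY 5.3** *Let $n,\bar\kappa\geqslant C$ and $0<\varepsilon\leqslant1/4$. Put*

$$\bar\nu=\min\Big\{n,\ \big(\bar\kappa+\sqrt{\bar\kappa}\log(1/\varepsilon)\big)^d\Big\}.$$

*There are $A\in\mathcal A(n,\bar\kappa,d)$ and a least squares factor satisfying* (3) *such that*

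$$\kappa(S)-1\geqslant\|S-I\|_2\geqslant c\,\varepsilon\sqrt{\bar\nu},\qquad\|S-I\|_1\geqslant c\,\varepsilon\bar\nu.$$

*If $\log(1/\varepsilon)\geqslant\sqrt{\bar\kappa}$, the factor can be taken to be the output of optimal filling.*

*Proof* The inequality $\kappa(S)-1\geqslant\|S-I\|_2$ holds because $\lambda_{\min}(S)\leqslant1\leqslant\lambda_{\max}(S)$. For the other two, it suffices to find $c\bar\nu$ off-diagonal entries of modulus at least $c\varepsilon$ in the first row of $S$.

If $\log(1/\varepsilon)\geqslant\sqrt{\bar\kappa}$, Theorem 5.1 provides them. Otherwise $\bar\nu\leqslant\min\{n,(2\bar\kappa)^d\}$. Put $h=\bar\kappa/4$ and $M=\lfloor\min\{(n/5)^{1/d},h\}\rfloor\geqslant2$. Apply Theorem 5.2 to a shortest-path spanning tree of the grid $\{1,\dots,M\}^d$, with $\Delta=2d$, and append an identity block to reach order $n$.

By (i), balls of radius $t\geqslant1$ have at most $5(4t+1)^d\leqslant5^{d+1}t^d$ vertices. All depths are less than $dh$, so (ii) gives $M^d-1\geqslant c\bar\nu$ entries of size at least $c\varepsilon$. ■

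**COROLLARY 5.4** *Let $\bar\kappa\geqslant12$ and $0<\varepsilon\leqslant1/4$. For infinitely many $n$ there are an SPD matrix of order $n$, with $\frac12\leqslant\lambda\leqslant1$, $\kappa\leqslant\bar\kappa$ and at most 50 non-zero entries per row, and a least squares factor satisfying* (3), *such that*

$$\|S-I\|_2\geqslant\frac\varepsilon{17}\,n^{1/2-30/\bar\kappa}.$$

*Proof* Apply Theorem 5.2 to the complete binary tree of depth $l\geqslant1$, with $\Delta=3$ and $h=\bar\kappa/4$. A ball of radius 2 in the tree has at most 10 vertices, which gives the row count. The $2^l$ leaves contribute entries

$$s_{1k}\geqslant\frac{\varepsilon}{4\cdot3^{1/4}}\,e^{-12\sqrt3(l+1)/\bar\kappa}.$$

Take the Euclidean norm of these entries, and use $2^{l+1}\leqslant n\leqslant10\cdot2^l$ and $12\sqrt3<30\log2$. ■

### 5.3 *Third example: dense matrices close to the identity*

**THEOREM 5.5** *Fix $\tau>0$. For all large $n$ there are SPD matrices $A$ of order $n$ and tolerances $\varepsilon_n$, with $\|A-I\|_2\to0$ and $\varepsilon_n\sqrt n\to\tau$, for which optimal filling gives*

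$$\kappa(S)\longrightarrow\Psi(\tau).$$

Here $\lambda$ and all the pivots tend to 1. Thus $\mu\sqrt{n-1}\to\tau$, and the bound on $\kappa(S)$ in Theorem 4.4 is attained in the limit.

*Proof* All asymptotic estimates below are uniform in the column index $k$.

*A target matrix.* Put $n_0=\lceil n/\log n\rceil$ and $q_k=(1-\tau^2/n)^{k-n_0}$ for $k\geqslant n_0$. Let $v(i)=n_0^{-1/2}$ for $i\leqslant n_0$, and let $u(k)=\sqrt{q_{k-1}-q_k}$ for $k>n_0$. All other components of $u$ and $v$ are zero. The matrix

$$S_0=I+uv^\top+vu^\top$$

has unit diagonal and extreme eigenvalues $1\pm\|u\|$. Since $\|u\|^2=1-q_n\to1-e^{-\tau^2}$, we have $\kappa(S_0)\to\Psi(\tau)$.

Write $S_0=U^\top U$ for the Cholesky factorization. By induction, the Schur complement after eliminating the first $i\geqslant n_0$ indices is the restriction of $I-uu^\top/q_i$ to the remaining ones. So the first $n_0$ columns of $U$ are those of $I$, and for $k>n_0$,

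$$U_{ik}=v(i)u(k)\quad(i\leqslant n_0),\qquad U_{ik}=-\frac{u(i)u(k)}{\sqrt{q_{i-1}q_i}}\quad(n_0<i<k),\qquad U_{kk}=\sqrt{1-\frac{\tau^2}n}.$$

Let $E$ be the strictly upper triangular part of $U$, with columns $E_k$. The columns of $U$ have unit length and $u(k)\leqslant\tau/\sqrt n$. Therefore

$$\|I+E-U\|_2\to0,\qquad\|E_k\|^2=\frac{\tau^2}n\quad(k>n_0),\qquad\max_{i,k}|E_{ik}|=O\Big(\frac{\sqrt{\log n}}n\Big).\tag{18}$$

*The matrix $A$.* We sparsify $E$ by the sampling method of Achlioptas and McSherry [13]. Independently for each entry, let $X_{ik}=n^{1/3}E_{ik}$ with probability $n^{-1/3}$, and $X_{ik}=0$ otherwise. By Chernoff's inequality, with probability tending to 1 every column $X_k$ has at most $2n^{2/3}$ non-zero entries.

We use the matrix Bernstein inequality [14, Theorem 1.6]. Let $Y_j$ be independent centred $n\times n$ random matrices with $\|Y_j\|_2\leqslant L$. If $\sum_j\mathbb E\,Y_jY_j^\top$ and $\sum_j\mathbb E\,Y_j^\top Y_j$ have norm at most $V$, then

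$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|_2\geqslant t\Big)\leqslant2n\exp\Big(-\frac{t^2}{2V+2Lt/3}\Big).$$

For the summands $(X_{ik}-E_{ik})e_ie_k^\top$ we can take $L=O(n^{-2/3}\sqrt{\log n})$ and $V=O(n^{-2/3}\log n)$. With $t=n^{-1/4}$ the probability tends to zero. We can thus fix $X$ with the above column counts and with

$$\|X-E\|_2\leqslant n^{-1/4},\qquad\|X_k\|=O\big(n^{-1/3}\sqrt{\log n}\big).$$

Set $A=I+(E-X)+(E-X)^\top$. Then $\|A-I\|_2\leqslant2n^{-1/4}$ and $\tilde a_k=E_k-X_k$. For $k\leqslant n_0$ we have $\tilde a_k=X_k=0$ and $z_k=e_k$. Assume from now on that $k>n_0$. For every $\zeta\in\mathbb R^{k-1}$ of norm $O(n^{-1/3}\sqrt{\log n})$,

$$A_{k-1}\zeta+\tilde a_k=E_k+(\zeta-X_k)+o(n^{-1/2}),\tag{19}$$

with the error measured in Euclidean norm. This applies to $\zeta=X_k$ and, by (5), to every least squares solution. Define

$$\varepsilon_n^2=\max_k\|A_{k-1}X_k+\tilde a_k\|^2+n^{-2}.$$

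By (18) and (19), $\varepsilon_n\sqrt n\to\tau$.

*The number of greedy steps.* The following is the standard analysis of greedy least squares [15, 16]. Write $B=A_{k-1}$, let $\tilde z$ and $r$ be the current solution and residual, and put

$$w=X_k-\tilde z,\qquad\Theta=\|r\|^2-\|BX_k+\tilde a_k\|^2.$$

The vector $Br$ vanishes on the current pattern, and $w$ is supported in the union of that pattern and $\operatorname{supp}X_k$. Hence

$$\Theta=-2(Br|w)-\|Bw\|^2\leqslant\lambda^{-2}\sum_{j\in\operatorname{supp}X_k}(Br)(j)^2\leqslant2n^{2/3}\kappa^2\max_j\omega_j.$$

While the algorithm runs, $\Theta>n^{-2}$, and each step multiplies $\Theta$ by at most $1-1/(2n^{2/3}\kappa^2)$. Initially $\Theta\leqslant1$. The algorithm therefore stops after $O(n^{2/3}\log n)$ steps.

*The output.* The vector $h_k=\tilde z_k-X_k$ has $O(n^{2/3}\log n)$ non-zero entries. By (18), the restriction of $E_k$ to these entries has norm $o(n^{-1/2})$. Using (19) and $m_k\leqslant\varepsilon_n$, we obtain

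$$\frac{\tau^2+o(1)}n\geqslant\|E_k+h_k\|^2\geqslant\frac{\tau^2}n+\|h_k\|^2-o(n^{-1/2})\,\|h_k\|.$$

Thus $\|h_k\|=o(n^{-1/2})$, and $\|Z-I-X\|_F\to0$. It follows that $\|Z-U\|_2\to0$, and then that $\|Z^\top AZ-S_0\|_2\to0$. In particular $\|D-I\|_2\to0$, so $\|S-S_0\|_2\to0$. The spectrum of $S_0$ stays bounded and away from zero, which gives $\kappa(S)\to\Psi(\tau)$. ■

### 5.4 *Observations*

Take $n,\bar\kappa\geqslant C$ and $\varepsilon\leqslant1/4$, and consider all matrices in $\mathcal A(n,\bar\kappa,d)$ with all least squares factors satisfying (3). By Corollaries 4.3 and 5.3, the worst value of $\|S-I\|_1$ has order $\varepsilon\bar\nu$. When $\varepsilon\sqrt{\bar\nu}$ is below a constant depending on $d$, the worst values of $\|S-I\|_2$ and $\kappa(S)-1$ both have order $\varepsilon\sqrt{\bar\nu}$. The order of the tolerance in (13) is optimal as well. Corollary 5.4, with $\bar\kappa>60$, shows that bounded degree and bounded condition number alone do not give a bound independent of $n$.

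The growth assumption improves on Theorem 4.4 when $n$ is large compared with $(\kappa+\sqrt\kappa\log(1/\eta))^d$. This is the situation for large, well-conditioned mesh matrices at a fixed tolerance. If $\kappa^d\geqslant n$, as for standard discretizations of the Poisson equation, the gain over Theorem 1.2 is the replacement of $(n-1)\eta$ by $\mu\sqrt{n-1}$, together with a condition number bound for every tolerance.

The term $\sqrt\kappa\log(1/\eta)$ in Corollary 4.3 is necessary for optimal filling itself. The term $\kappa$ has been shown necessary only with prescribed patterns. Whether it can be reduced for the patterns chosen by optimal filling remains open.

## References

[1] Saad, Y., 1996, *Iterative Methods for Sparse Linear Systems* (Boston, MA: PWS).

[2] Kolotilina, L.Yu. and Yeremin, A.Yu., 1993, Factorized sparse approximate inverse preconditionings I. Theory. *SIAM Journal on Matrix Analysis and Applications*, **14**, 45–58.

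[3] Benzi, M., Meyer, C.D. and Tůma, M., 1996, A sparse approximate inverse preconditioner for the conjugate gradient method. *SIAM Journal on Scientific Computing*, **17**, 1135–1149.

[4] Kopal, J., Rozložník, M. and Tůma, M., 2016, Factorized approximate inverses with adaptive dropping. *SIAM Journal on Scientific Computing*, **38**, A1807–A1820.

[5] Straubhaar, J., 2007, Preconditioners for the conjugate gradient algorithm using Gram–Schmidt and least squares methods. *International Journal of Computer Mathematics*, **84**, 89–108.

[6] Grote, M. and Huckle, T., 1997, Parallel preconditioning with sparse approximate inverses. *SIAM Journal on Scientific Computing*, **18**, 838–853.

[7] Kaporin, I.E., 1994, New convergence results and preconditioning strategies for the conjugate gradient method. *Numerical Linear Algebra with Applications*, **1**, 179–210.

[8] Kaminetz, E. and Webber, R.J., 2026, Everything is Vecchia: Unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709.

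[9] Demko, S., Moss, W.F. and Smith, P.W., 1984, Decay rates for inverses of band matrices. *Mathematics of Computation*, **43**, 491–499.

[10] Benzi, M. and Tůma, M., 2000, Orderings for factorized sparse approximate inverse preconditioners. *SIAM Journal on Scientific Computing*, **21**, 1851–1868.

[11] Rubensson, E.H., Artemov, A.G., Kruchinina, A. and Rudberg, E., 2018, Localized inverse factorization. arXiv:1812.04919.

[12] Combes, J.M. and Thomas, L., 1973, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, **34**, 251–270.

[13] Achlioptas, D. and McSherry, F., 2007, Fast computation of low-rank matrix approximations. *Journal of the ACM*, **54**, Article 9.

[14] Tropp, J.A., 2012, User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389–434.

[15] Natarajan, B.K., 1995, Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, **24**, 227–234.

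[16] Shalev-Shwartz, S., Srebro, N. and Zhang, T., 2010, Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, **20**, 2807–2832.
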